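# A Solution-Length Analysis of Learning By Watching

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Learning By Watching* (LBW), several Q-learners attempt one task, and each learns from the moves of all. Whitehead studied the time that this saves when every agent is naive. We ask what it does to the solution they find.

Watching can ruin the solution. For every large $n$ we construct a task on which a lone zero-initialized greedy learner finds the optimal path, of length $O(\log n)$. A population of $n$ such learners adopts a path of length $n/\mathrm{polylog}\,n$, which is within polylogarithmic factors of the size of the whole state space.

We also bound the damage. On any symmetric state space with $V$ states, bounded branching and optimal solution length $i$, the learned path has expected length at most $i^{1/3}V^{2/3}+n$, up to polylogarithmic factors. The term $n$ is sharp. In probabilistic language, this is a Kesten bound for diffusion-limited aggregation with $n$ simultaneous walkers, with the optimal dependence on $n$.

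## Introduction

Whitehead [1991] observed that a zero-initialized Q-learner searches for its first reward by a random walk. LBW was one of his two remedies. Its attraction is that it needs no expert: he gives a learning time that approaches its minimum at rate $1/n$ in a population of $n$ naive agents.

That analysis measures time. However, an agent that exploits what it knows keeps the first solution it acquires, and a population need not acquire the same solution as an individual. How much longer can the learned path become because the learner has peers?

Up to logarithmic factors, each peer can cost one step, and beyond a bound that does not depend on the population, it can cost no more. The lower bound comes from a task in which value spreads through a crowd of agents stranded on a long detour. The upper bound rests on a general fact about watching: over the whole course of learning, the discoveries of others intersect a given agent's search only polylogarithmically many times in expectation, however many others there are.

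The main text states and explains the results. The appendix contains all proofs.

## Characterizing tasks and populations

A task has a finite connected state space with $V$ states and $b$ deterministic actions per state. A *trial* runs from a start state $s$ to a goal $G\ne s$. The reward is 1 on entering $G$ and 0 otherwise. The distance from $s$ to $G$ is $i$. Constants in $O(\cdot)$ may depend on $b$.

**Definition 1 (symmetric)** *A state space is* symmetric *if, for all states $x$ and $y$, equally many actions lead from $x$ to $y$ as from $y$ to $x$.*

This is Whitehead's 1-step invertibility, with distinct actions required to have distinct inverses. It covers grids, mazes and permutation puzzles, provided that an illegal move leaves the state unchanged.

**Definition 2 (naive population)** *A* naive population *consists of $n$ agents that start at $s$ and share a table $Q$, initially zero. In each* round *they move once each, in a fixed order. An agent takes an action of largest value, breaking ties uniformly at random. After a move from $x$ to $y$ by action $a$, the table receives the 1-step Q-learning update*

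$$Q(x,a)\leftarrow(1-\alpha)Q(x,a)+\alpha\big[\mathbf 1_{y=G}+\gamma\max_{a'}Q(y,a')\big],\tag{1}$$

*where $0<\alpha\le1$ and $0<\gamma<1$. An agent that enters $G$ is returned to $s$ at once.*

One table suffices because agents who start alike and see the same moves hold the same values. The case $n=1$ is ordinary greedy Q-learning [Watkins, 1989].

## Q-learning Analysis

**Definition 3 (valued)** *A state is* valued *if it is $G$ or has an action of positive value.*

**Theorem 4** *In an unvalued state, an agent chooses its action uniformly. The state becomes valued exactly when some agent moves from it to a valued state. The action used is then the only one ever taken there again.*

The valued states therefore form a growing tree rooted at $G$, whose law does not depend on $\alpha$ or $\gamma$.

**Definition 5 (learned path)** *Learning* ends *when $s$ becomes valued. The* learned path *is the branch of the tree from $s$ to $G$, and $L$ is its length.*

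Every later trial follows this path.

Plain invertibility places no useful limit on $L$. Join $s$ to $G$ by a route of length $i=\lceil3\log_2V\rceil$ whose actions favor $s$ two to one, and by a route of length $V-i$ whose actions favor $G$ two to one. A trial crosses the short route with probability $O(2^{-i})$, so even a lone learner almost always adopts the long one. This is why we assume symmetry.

## Aggregation by one walker and by many

Three lines of earlier work bear on the question.

The first concerns speed. Koenig and Simmons [1993] made search polynomial by changing the rewards or the initial values. Tan [1993] found experimentally that sharing episodes accelerates Q-learning, and Guo and Brunskill [2015] proved speed-ups for concurrent learners with directed exploration. These works do not bound the length of a naive population's solution.

The second concerns diffusion-limited aggregation, or DLA [Witten and Sander, 1981], in which random walkers stick to a cluster one at a time. For $n=1$, the process of Theorem 4 is DLA from a point source, as defined for example in [Pisapia *et al.*, 2026]. Kesten [1987] proved that a planar cluster of $N$ particles has radius $O(N^{2/3})$, and Benjamini and Yadin [2017] extended his method to other graphs. Losev and Smirnov [2023], building on Halsey [1987], reproved the bound using increments of capacity. We use both Kesten's path counting and their capacity argument, and claim no novelty for the exponent $2/3$. These arguments require each walker to finish before the next starts.

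The third concerns multi-particle DLA, in which the cluster grows in an infinite cloud of walkers. On the line, growth is diffusive at low density [Kesten and Sidoravicius, 2008]. At high density it is linear, on the line and in higher dimensions [Sidoravicius and Stauffer, 2016; Sly, 2016]. Our construction borrows Sly's device of running a walk backward to show that a fast front becomes faster. To our knowledge, no Kesten bound was known for a finite population of simultaneous walkers.

## LBW Analysis

**Theorem 6** *For every large $n$ there is a symmetric task with $b=8$, $i=O(\log n)$ and $V=O(n\log^{31}n)$ such that, with probability $1-o(1)$,*

1. *a lone agent learns the optimal path;*
2. *a naive population of $n$ agents learns a path of length $\Omega(n/\log^{62}n)$.*

In this task the initial rush of agents spreads through many side passages onto a long road. Large dead ends then drain the entrances of the passages, leaving a crowd all along the road. When someone finds the goal, value runs through the crowd at nearly one state per round. The short ways back to $s$ hold too few agents to compete.

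To limit this effect, we count how often one agent's discovery interferes with another's search.

**Definition 7 (fresh, overtaken)** *A trial is* fresh *if none of the states it has visited so far is currently valued. It is* overtaken *if it ceases to be fresh through another agent's move.*

**Theorem 8** *In a symmetric task, the expected number of a given agent's trials that are overtaken during learning is $O(\log^4V)$, for every population size.*

**Corollary 9** *The expected number of trials begun during learning, averaged over the agents, is at most $V/n+O(\log^4V)$.*

The corollary is a form of the $1/n$ law, counted in trials, that holds on every symmetric space. Theorem 8 also lets us treat almost all trials as though they had been run one at a time.

**Theorem 10** *In a symmetric task, a naive population of $n$ agents learns a path with*

$$\mathbb E L=O\big(i^{1/3}V^{2/3}\log^2V+n\log^4V\big).\tag{2}$$

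Theorems 6 and 10 together give the following.

**Corollary 11** *Let $V$ be large and $V^{2/3}\le n\le V/\log^{32}V$. Among symmetric tasks with $b=8$, at most $V$ states and $i\le\log^2V$, the largest value of $\mathbb EL$ is $n$, up to polylogarithmic factors.*

## Conclusions

Watching naive peers changes what is learned. When the optimal path is polylogarithmic, a population of at most $V^{2/3}$ agents learns a path of expected length at most $V^{2/3+o(1)}$. Beyond that size, the worst case grows in proportion to the population until it reaches $V^{1-o(1)}$.

We have not proved that the first term of Equation 2 is necessary, and we have not optimized the logarithms. The task of Theorem 6 is not homogeneous in Whitehead's sense. Finally, our agents are greedy. Persistent exploration would eventually repair their solution, at a cost not analyzed here.

## Appendix

Let $P$ be the transition matrix of a uniformly random action. It is symmetric. For a set $A\ni G$, let $P_A$ be its restriction to the complement of $A$, and put

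$$m_A(k)=\sum_xP_A^k(s,x),\qquad g_A(x,y)=\sum_{k\ge0}P_A^k(x,y).$$

Entries involving a state of $A$ are zero. Note that $g_A(x,y)=g_A(y,x)\le g_A(x,x)$. We use the standard relations between random walks and electrical networks [Levin and Peres, 2017].

### Proof of Theorem 4

In an unvalued state all actions tie, and Equation 1 gives a positive result exactly when the next state is valued. From then on, that action is the unique maximizer, and its updates keep it positive. ∎

An agent in a valued state stays among valued states until it reaches $G$. Hence each trial values at most one state.

### A smoothing inequality

The next lemma is in the spirit of the surprise bounds of Norris *et al.* [2014].

**Lemma 12** *Let $f(k)=\sum_jc_j\lambda_j^k$, with $\lambda_j\in[-1,1]$ and $\sum_j|c_j|\le\beta$, be nonnegative for all integers $k\ge0$. For every integer $d\ge1$,*

$$f(k)\le\frac{64d^2}{k+1}\sum_{l=k}^{2k}f(l)+3\beta\,3^{-d}.$$

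*Proof.* If $k<16d^2$, the term $l=k$ suffices. Otherwise let

$$F(z)=\sum_{\lambda_j\ne0}c_j\,\mathrm{sgn}(\lambda_j)^k|\lambda_j|^z.$$

This function is analytic and bounded by $\beta$ on $\mathrm{Re}\,z>0$. It equals $f$ at positive integers with the parity of $k$. By Cauchy's estimates, its Taylor polynomial $F_d$ of degree $d$ about $3k/2$ is within $\eta=\beta3^{-d}$ of $F$ on $[k,2k]$.

Let $\mu=\max_{[k,2k]}|F_d|\ge f(k)-\eta$. Markov's polynomial inequality gives $|F_d'|\le2d^2\mu/k$ on this interval. So $|F_d|\ge\mu/2$ on a subinterval of length $k/(4d^2)$. That subinterval contains at least $k/(16d^2)$ integers $l$ with the parity of $k$, and each has $f(l)\ge(f(k)-3\eta)/2$. Sum over them. ∎

By the commute-time identity, all expected hitting times are at most $bV^2$. Hence $m_A(k)\ge1/V$ implies $k\le k_*$, for some $k_*=O(V^2\log V)$. Put $\epsilon=V^{-3}/(k_*+1)$. The spectral theorem and Lemma 12, with $\beta=2\sqrt V$, give a $K=O(\log^2V)$ such that

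$$f(k)\le\frac K{k+1}\sum_{l=k}^{2k}f(l)+\epsilon\tag{3}$$

for $f(k)=P_A^k(x,y)$, and for $f=m_A-m_{A'}$ whenever $A\subseteq A'$.

### Proofs of Theorem 8 and Corollary 9

The *age* of a trial is the number of moves it has made. Let $\mathcal F_t$ record the history of the first $t$ moves, except for the actions of the trials that are still fresh. These records form a filtration. They determine the valued set $A$ and the ages of the fresh trials.

**Lemma 13** *Given $\mathcal F_t$, the fresh trials are independent random walks from $s$, of their respective ages, each conditioned to avoid $A$. For each trial, the quantity that equals $1/m_A(\mathrm{age})$ while the trial is fresh, and $0$ afterward, is a supermartingale starting at 1.*

*Proof.* Replace the actions of a fresh trial by any sequence of the same length that avoids $A$. In both versions, every move has probability $1/b$ and changes no value. The new history thus has the same probability and the same record. This proves the first claim.

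At its own move, a fresh trial of age $k$ stays fresh with probability $m_A(k+1)/m_A(k)$, and in that case $A$ is unchanged. Given that another agent's move changes $A$ to $A'$, it stays fresh with probability $m_{A'}(k)/m_A(k)$. The second claim follows. ∎

A trial can cease to be fresh only at a move that values a state. So each agent begins at most $V$ trials during learning.

Call a trial *unlikely* if it is ever fresh with $m_A(\mathrm{age})<1/V$. By Lemma 13 and the maximal inequality, each trial is unlikely with conditional probability at most $1/V$. Each agent therefore has at most one unlikely trial in expectation.

Define the potential

$$\Psi(A)=\sum_{l=0}^{2k_*}\frac{\log(m_A(l)+1/V)}{l+1}.$$

It decreases as $A$ grows, by $O(\log^2V)$ in total.

Suppose our agent is fresh with age $k$ and $m_A(k)\ge1/V$, and another agent changes $A$ to $A'$. Put $f=m_A-m_{A'}$. The probability of being overtaken is $f(k)/m_A(k)$. For $k\le l\le2k$ we have $m_A(l)+1/V\le2m_A(k)$ and $l+1\le2(k+1)$. Equation 3 and the inequality $1-u\le-\log u$ give

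$$\frac{f(k)}{m_A(k)}\le4K\sum_{l=0}^{2k_*}\frac1{l+1}\cdot\frac{f(l)}{m_A(l)+1/V}+V\epsilon\le4K\big(\Psi(A)-\Psi(A')\big)+V\epsilon.$$

The valued set changes fewer than $V$ times, so these bounds sum to $O(K\log^2V)$. Adding the unlikely trials proves Theorem 8.

When learning ends, no trial is fresh. Every trial has therefore valued a state or been overtaken. So the total number $N$ of trials satisfies

$$\mathbb EN\le V+O(n\log^4V),\tag{4}$$

which is Corollary 9. ∎

### Proof of Theorem 10

Since $L<V$, we may assume $n\log^4V\le V$. Then $\mathbb EN=O(V)$. Put $\theta=(i/V)^{1/3}/\log V$, so that $\theta\ge V^{-3}$. Classify each state $x$ at the move that adds it to the valued set $A$.

- It is *irregular* if the trial that values it has been overtaken or has become unlikely.
- Otherwise it is *heavy* if $g_A(s,x)>\theta$.
- Otherwise it is *light*.

The expected number of irregular states is $O(n\log^4V)$, by the preceding proof.

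**Heavy states.** Since $x$ is adjacent to $A$, we have $g_A(x,x)\le b$. Decomposing at the first visit to $x$ gives

$$g_A(s,s)-g_{A\cup\{x\}}(s,s)=\frac{g_A(s,x)^2}{g_A(x,x)}\ge\frac{g_A(s,x)^2}b.$$

Initially $g_A(s,s)$ is $b$ times the effective resistance between $s$ and $G$, hence at most $bi$. So at most $b^2i/\theta^2$ states are heavy.

**Light states.** If move $t$ is made by a fresh trial of age $k$ with $m_A(k)\ge1/V$, set $w_t=1/((k+1)m_A(k))$. Otherwise set $w_t=0$. By Lemma 13 and Equation 3, a specified state $x$ is added as a light state at move $t$ with conditional probability at most

$$\frac{P_A^k(s,x)}{m_A(k)}\,\mathbf 1_{g_A(s,x)\le\theta}\le2K\theta w_t$$

in the first case, and with probability zero in the second.

Let $\Phi$ be the running sum of the $w_t$. By Lemma 13, a trial contributes at most $\sum_{k\le k_*}1/(k+1)$ to $\Phi$ in conditional expectation. So at the end of learning, $\mathbb E\Phi=O(V\log V)$.

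For a self-avoiding path $\xi$ from $G$, let $X_\xi$ count the moves at which the first unvalued state of $\xi$ is added as a light state. With $\lambda=2\log(2b)$, the process

$$\exp(\lambda X_\xi-8b^2K\theta\Phi)$$

is a supermartingale starting at 1. There are at most $b^\ell$ paths of length $\ell\ge1$. Weight each by $(2b)^{-\ell}$ and sum. At the end of learning, the sum has expectation at most 1.

Keep only the term of the learned path. Its states were valued in order, so its counter $X$ is its number of light states. Jensen's inequality gives

$$\mathbb EX\le\tfrac12\mathbb EL+O(K\theta\,\mathbb E\Phi).$$

Adding the three classes and rearranging,

$$\mathbb EL=O\big(n\log^4V+i/\theta^2+\theta V\log^3V\big).$$

This is Equation 2. ∎

### Proof of Theorem 6

Here $c$ denotes a positive constant that may change from line to line, and "whp" means with probability $1-o(1)$. Put

$$\Lambda=\lceil\log n\rceil,\qquad r=\Lambda^{30},\qquad i=C_0\Lambda.$$

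Choose an even $H$ with $n\asymp\Lambda^2rH^2$, and a power of two $W\asymp H/r$. Put

$$h=\lfloor H/\Lambda^9\rfloor,\qquad T_0=\lfloor H^2/\Lambda^2\rfloor,\qquad T_1=C_1H^2,\qquad T=T_1+25H^2.$$

The integer constants $C_0$ and $C_1$ are fixed below.

**The state space.** A *trap* is a complete binary tree whose root is joined to one outside state, its *mouth*. A *large* trap has $M\asymp nr$ leaves. A *small* trap has between $10T$ and $20T$ leaves. The graph has four parts.

1. A *shortcut* of length $i$ joins $s$ to $G$. Each of its states other than $G$ is the mouth of a large trap.
2. Two paths of length $r$, the *necks*, join $s$ to states $o$ and $J$. There is a large trap at $o$ and a small trap at $J$.
3. A complete binary tree rooted at $o$ has leaves $(q,0)$, for $1\le q\le W$. From each leaf rises a *column*, the path $(q,0),\dots,(q,2H)$. The *level* of $(q,y)$ is $y$.
4. Edges join $(q,H)$ to $(q+1,H)$ for odd $q$, and $(q,2H)$ to $(q+1,2H)$ for even $q<W$. Also $G$ is joined to $(1,2H)$, and $J$ to $(W,2H)$.

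Each edge gives one action in each direction. Self-loops bring the number of actions to 8, so the walk stays put with probability at least $1/2$. There are $O(iM)=O(n\Lambda^{31})$ states, and the shortcut is the optimal path.

The *road* $x_0=G,x_1,\dots$ winds through the upper halves of all the columns to $x_{j_*}=J$, where $j_*=W(H+1)+1$. It then follows the neck to $x_{j_*+r}=s$. Its length exceeds $WH\asymp n/\Lambda^{62}$.

**The lone agent.** Suppose the valued set is a final segment of the shortcut. Comparing resistances, the next trial reaches it before $\{o,J\}$ with probability at least $1-2i/r$, and then extends it by one state. So the shortcut is learned with probability at least $1-2i^2/r=1-o(1)$.

It remains to show that the population learns the road.

**Traps.** A walk from the mouth of a trap with $\ell$ leaves has the following properties.

- **(T1)** With probability at least $c$, it enters at once, reaches the leaves without leaving, and is inside throughout the first $T$ steps.
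- **(T2)** For $H\le k\le T$, with probability at least $c/\ell$ it enters at once and first returns to the mouth at time $k$.

Indeed, the depth has a drift toward the leaves. So with probability at least $c$, the walk enters and reaches a leaf within $H/4$ steps without leaving. That leaf is uniform. From a uniform leaf, each state has probability at most $1/\ell$ at each later time, because $P$ is doubly stochastic. The root is therefore visited in the next $T$ steps with probability at most $1/10$. This gives (T1).

A lazy walk confined to the tree has nonnegative spectrum. Started from a uniform leaf, it is therefore at a leaf with probability at least $1/2$ at every time. So for $H/4\le k\le T$, the walk from the mouth stays inside and is at a specified leaf at time $k$ with probability at least $c/\ell$. Joining one such path to the reversal of another, and summing over leaves, gives (T2).

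**Free walks.** Number the trials in order of starting. Give each an independent *free walk* $Y$ from $s$, killed on reaching $G$. The trial follows this walk until it stands on a valued state. The walks numbered $1,\dots,n$ are the *first walks*; they take step $t$ in round $t$. Let $p_t(z)$ be the probability that a free walk is alive and at $z$ at time $t$.

**Lemma 14**

*(a) If $z$ is $o$, $J$ or a column state, then $\sum_{t\le2T}p_t(z)=O(1/r)$.*

*(b) If $z$ has level $y\le2h$ and $t\ge T_0$, then $np_t(z)=O\big(\Lambda^8(y/H+1/r)\big)$.*

*Proof.* Let $Z$ consist of $G$ and all trap leaves. By (T1), $g_Z(v,\cdot)=O(1)$ for every mouth $v$. Each visit to $s$ begins a crossing of a neck with probability $O(1/r)$. So the walk reaches $\{o,J\}$ before $Z$ with probability $O(1/r)$.

A walk that first hits $Z$ in a trap does so at a uniform leaf. Walks that have already hit $Z$ therefore contribute at most

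$$1/M+O(1/(rT))=O(1/(rH^2))$$

to any $p_t(z)$. Before hitting $Z$, the states in (a) can be reached only through $o$ or $J$. This proves (a).

Until the walk hits $Z\cup\{o,J\}$, its expected remaining time to do so is always $O(r^2)$. So it hits this set within $H$ steps, except with probability $O(n^{-3})$. By Equation 3, $P_Z^k(v,z)=O(\Lambda^2/T_0)$ for $v\in\{o,J\}$ and $k\ge T_0/4$. Hence

$$np_t(z)=O\big(n\Lambda^2/(rT_0)\big)=O(\Lambda^6)\quad\text{for all }z\text{ and all }t\ge T_0/2.\tag{5}$$

For (b), run a walk $U$ from $z$. Let $\tau$ be the first time it reaches $s$, level $H$, or a leaf of the trap at $o$, truncated at $\lfloor T_0/2\rfloor$. Since $P$ is symmetric, $p_t(z)=\mathbb E\,p_{t-\tau}(U_\tau)$.

By the symmetry of the graph below level $H$, we may merge the states at each level and at each depth of a tree. The resistance from level $y$ to the leaves of the trap at $o$ is then $O(1+y/W)$, and to level $H$ it is $(H-y)/W$. So $U$ stops at level $H$ with probability $O((y+W)/H)$. It stops at $s$ with probability $O(1/r)$.

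There are $O(WH)$ accessible states outside the trap, and the expected time inside it is $O(\Lambda)$. The resistance bound gives $\mathbb E\tau=O((y+W)H)$. So truncation has probability $O(\Lambda^2(y+W)/H)$.

Use Equation 5 in these three cases. In the remaining case $U_\tau$ is one of $M$ interchangeable leaves, where $p\le1/M$. Since $W/H\asymp1/r$, (b) follows. ∎

Let $D$ be the set of all states other than $s$, $G$, the levels above $h$, $J$, its trap and its neck. Every path from $s$ to $G$ other than the road meets $D$. Let $t_j$ be the round in which $x_j$ becomes valued.

**Lemma 15** *Whp, up to round $\min(T,t_{j_*}+H)$, no state of $D$ becomes valued before $s$ does.*

*Proof.* At most $n^2$ trials start by round $T$. By (T1), a free walk reaches the last interior state of the shortcut within $T$ steps with probability at most $(1-c)^{i-2}$. This is at most $n^{-3}$ for large $C_0$, so whp none of these trials gets there.

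The other way to $G$ requires climbing from $(1,H)$ to $(1,2H)$. By Azuma's inequality, whp no first walk does this within $T_0$ steps. So no state becomes valued in the first $T_0$ rounds.

By Lemma 14 and Chernoff bounds, whp the following hold for every column $q$.

1. At each time in $[T_0,T]$, fewer than $h/8$ first walks occupy levels $0,\dots,2h$ of column $q$. The mean is $O(h/\Lambda)$.
2. Fewer than $h/4$ first walks step up from $(q,0)$ during $[T_0,T]$ and reach $(q,h)$ before returning. The mean is $O(\Lambda^8T/(rh))=O(h/\Lambda^4)$.
3. At most $n'$ of the walks numbered up to $2n$ visit $\{o,J\}$ within $T$ steps, for a suitable fixed $n'=O(n/r)$.
4. Fewer than $h/4$ of the walks numbered $n+1,\dots,n+n'$ visit $(q,h)$ or $(q,2h)$ within $T$ steps. A visit brings $\Omega(h)$ expected returns in the next $T$ steps, so by Lemma 14(a) it has probability $O(1/(rh))$. The mean is $O(h/\Lambda^{10})$.

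Suppose the conclusion fails despite these events. The first valued state of $D$ is then some $(q,h)$.

Consider a trial completed before that moment. It cannot have joined the valued set inside the neck of $J$, since it would then need more than $H$ rounds after $t_{j_*}$ to reach $G$. Its free walk therefore visited $\{o,J\}$. By item 3, at most $n'$ trials have been completed; otherwise the first $n'+1$ to finish would all be numbered at most $2n$.

The states $(q,2h-1),\dots,(q,h)$ were valued by $h$ different trials, all after $(q,2h)$ was valued. By item 4, fewer than $h/4$ of these trials are numbered above $n$. By item 1, applied at two consecutive times, fewer than $h/4$ of the others were in levels $0,\dots,2h$ of the column when $(q,2h)$ became valued. The rest entered from below afterward, and by item 2 they number fewer than $h/4$. The total is less than $h$, a contradiction. ∎

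Define a coordinate $\varphi$ by setting

- $\varphi(x_j)=j$ on the road,
- $\varphi(q,y)=\varphi(q,H)$ for $h<y<H$,
- $\varphi=j_*$ on the trap at $J$,
- $\varphi=\infty$ on $D$.

Removing $D\cup\{s\}$ leaves a tree. So while that set is unvalued, no state $z$ can become valued before $x_{\varphi(z)}$.

Let $B=11H$. A first walk is a *carrier* for $(j,t,\delta)$ if it steps from $x_{j+1}$ to $x_j$ at some time $t'\in(t,t+\delta]$, and

$$\varphi(Y_{t'-k})>\max\Big(j-B,\ j+1-\frac k{2\delta}\Big)\quad\text{for }1\le k\le t'.\tag{6}$$

It is a *strict carrier* if the same holds with the right side replaced by $j$.

**Lemma 16** *Whp, for all $0\le j<j_*$ and $T_1\le t\le T-H$, there is a strict carrier for $(j,t,H)$. If also $j>B$, there is a carrier for $(j,t,\delta)$ for every integer $1\le\delta\le H$.*

*Proof.* Call $J$ and the states of level $H/2$ *feeders*. We estimate separately the path from $s$ to a feeder and the path from the feeder to $x_j$.

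*Supply.* There is an absolute constant $C_2$ such that, for every feeder $v$ and $C_2H^2\le t\le T$,

$$\Pr\big[Y_t=v\text{ and }\varphi(Y_u)\ge\varphi(v)\text{ for all }u\le t\big]\ge\frac c{rH^2}.\tag{7}$$

For $v=J$, cross the neck within $H$ steps, which has probability at least $c/r$, and apply (T2).

Now let $v=(q,H/2)$. A walk from $(q,0)$ reaches $o$ before level $h$ with probability $1-O(W/h)$, and reaches one of the two in expected time $O(Wh)=o(H^2)$. So with probability at least $c/r$, it reaches $s$ through $D$ within $H^2$ steps. Reversing paths, $Y$ makes at least $c/r$ expected visits to $(q,0)$ by time $H^2$ before leaving $D\cup\{s\}$.

From $(q,0)$, the probability of stepping up, staying in levels $1,\dots,H-1$, and being at $v$ after $l$ steps is

$$\frac1{4H}\sum_{\nu=1}^{H-1}\Big(\frac34+\frac14\cos\frac{\pi\nu}H\Big)^{l-1}\sin\frac{\pi\nu}H\,\sin\frac{\pi\nu}2.$$

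For $l\ge(C_2-1)H^2$ with $C_2$ large, the term $\nu=1$ dominates. The expression is then at least $c/H^2$ for $l\le T$. Summing over the time of the last visit to $(q,0)$ gives Equation 7.

*Escape.* Run a walk $U$ with $U_0=x_j$ and $U_1=x_{j+1}$; this first step has probability $1/8$. Let $\tau\ge1$ be its first time at a feeder. From time 1 until $U$ reaches a feeder or $G$, the process $\varphi(U_k)$ is a martingale with increments in $[-1,1]$.

Take $a=B$ in the strict case, and $a=3\delta$ otherwise. Let $\sigma$ be the first time $k\ge1$ at which $k=\tau$ or $\varphi(U_k)\in\{j,j+a\}$. Optional stopping gives $\Pr[\varphi(U_\sigma)>j]\ge1/a$.

Only $O(H)$ states are accessible before $\sigma$. Each is visited at most 8 times in expectation, because $x_{j+1}$ is adjacent to $x_j$. Thus $\mathbb E\sigma=O(H)$. Since $a\le B$, with probability at least $1/(2a)$ we have both $\varphi(U_\sigma)>j$ and $\sigma=O(H^2)$.

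If $\sigma<\tau$ on this event, continue until a feeder or $G$ is reached. Each of the following failures has probability at most $1/4$.

- The continuation takes more than $40H^2$ steps. Its level is a lazy walk reflected at $2H$, so its mean duration is at most $10H^2$.
- Within $40H^2$ steps, $\varphi$ falls by $B$. Azuma's maximal inequality gives the bound $e^{-121/80}$.
- For some $l$, after $l$ steps $\varphi$ has fallen by at least $2\delta+l/(2\delta)$. The supermartingale $\exp(-\varphi/\delta-l/(2\delta^2))$ gives the bound $e^{-2}$.

So there is an absolute constant $C_3$ with the following property. With probability at least $c/\delta$, we have $\tau\le C_3H^2$ and $\varphi(U_k)$ exceeds the right side of Equation 6 for $1\le k\le\tau$. The same holds in the strict case, with $\delta=H$.

*Combination.* Set $C_1=C_2+C_3$. Follow a supply path by a reversed escape path that ends at time $t'$. The right side of Equation 6 is nonincreasing in $k$, so the whole path satisfies it. Each $t'$ thus contributes probability at least $c/(\delta rH^2)$. These events are disjoint, since $t'$ is the first visit to $x_j$ after $t$.

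Hence no first walk is a carrier of the required kind with probability at most $\exp(-cn/(rH^2))\le e^{-c\Lambda^2}$. There are polynomially many triples $(j,t,\delta)$, so a union bound finishes the proof. ∎

**The road is learned.** Assume the conclusions of Lemmas 15 and 16. Let $x_{j_0}$ be the last road state valued by the end of round $T_1$. If $j_0<j_*$, redefine $t_{j_0}=T_1$.

Up to round $\min(T,t_{j_*})$, the set $D\cup\{s\}$ is unvalued. So a strict carrier for $(j,t_j,H)$ meets no valued state before its step to $x_j$, unless $x_{j+1}$ is already valued. Either way, $t_{j+1}\le t_j+H$. We use this bound for $j_0\le j\le j_0+B$.

For $e\ge1$ and $j_0+eB<j\le j_0+(e+1)B$, we claim that

$$t_{j+1}\le t_j+\delta,\qquad\text{where }\delta=\lceil H2^{-e}\rceil.$$

Both bounds are asserted only for $j<j_*$. By induction, the preceding $B$ gaps are each at most $2\delta$. So $t_{j-d}\ge t_j-2\delta d$ for $0\le d\le B$.

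Take a carrier for $(j,t_j,\delta)$. Suppose $\varphi(Y_{t'-k})=j-d$ with $d\ge0$. Equation 6 gives $d<B$ and $k>2\delta(d+1)$. The agent's next move, from this state, is in round

$$t'-k+1<t_j-2\delta d\le t_{j-d},$$

when the state is still unvalued. States with $\varphi>j$ are unvalued as long as $x_{j+1}$ is. So the agent follows its free walk and values $x_{j+1}$, unless another agent does so first. This proves the claim.

The gaps sum to at most $(2B+1)H+j_*\le23H^2$. The induction therefore stays within the range of Lemma 16, and $t_{j_*}\le T-H$.

Finally we cross the neck. Fix $j_*\le j<j_*+r$ and $H\le t\le T-2r^3$. Consider a first walk that enters the trap at $s$ at once, first returns during $(t,t+r^3]$, and then passes along the neck to $x_j$ within $r^3$ steps. By (T2), this has probability at least

$$r^3\cdot\frac cM\cdot\frac cr\ge\frac{cr}n.$$

Whp such a walk exists for all $j$ and $t$, and it is a strict carrier for $(j,t,2r^3)$. Since $t_{j_*}>T_0\ge H$, each remaining gap is at most $2r^3$.

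So $s$ is valued by round $t_{j_*}+2r^4\le t_{j_*}+H$. By Lemma 15, $D$ is still unvalued at that moment. The learned path is therefore the road. ∎

## References

[Benjamini and Yadin, 2017] Itai Benjamini and Ariel Yadin. Upper bounds on the growth rate of diffusion limited aggregation. arXiv:1705.06095, 2017.

[Guo and Brunskill, 2015] Zhaohan Guo and Emma Brunskill. Concurrent PAC RL. In *Proceedings of AAAI*, 2015.

[Halsey, 1987] Thomas C. Halsey. Some consequences of an equation of motion for diffusive growth. *Physical Review Letters*, 59:2067–2070, 1987.

[Kesten, 1987] Harry Kesten. How long are the arms in DLA? *Journal of Physics A*, 20(1):L29–L33, 1987.

[Kesten and Sidoravicius, 2008] Harry Kesten and Vladas Sidoravicius. A problem in one-dimensional diffusion-limited aggregation (DLA) and positive recurrence of Markov chains. *Annals of Probability*, 36:1838–1879, 2008.

[Koenig and Simmons, 1993] Sven Koenig and Reid G. Simmons. Complexity analysis of real-time reinforcement learning. In *Proceedings of AAAI*, 1993.

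[Levin and Peres, 2017] David A. Levin and Yuval Peres. *Markov Chains and Mixing Times*. Second edition, American Mathematical Society, 2017.

[Losev and Smirnov, 2023] Ilya Losev and Stanislav Smirnov. How long are the arms in DBM? arXiv:2307.14931, 2023.

[Norris *et al.*, 2014] James Norris, Yuval Peres, and Alex Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822, 2014.

[Pisapia *et al.*, 2026] Paolo Pisapia, Assaf Shapira, and Kay Jörg Wiese. Field theories for Laplacian growth. arXiv:2606.27263, 2026.

[Sidoravicius and Stauffer, 2016] Vladas Sidoravicius and Alexandre Stauffer. Multi-particle diffusion limited aggregation. arXiv:1603.03218, 2016.

[Sly, 2016] Allan Sly. On one-dimensional multi-particle diffusion limited aggregation. arXiv:1609.08107, 2016.

[Tan, 1993] Ming Tan. Multi-agent reinforcement learning: Independent vs. cooperative agents. In *Proceedings of the Tenth International Conference on Machine Learning*, 1993.

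[Watkins, 1989] Chris Watkins. *Learning from Delayed Rewards*. PhD thesis, Cambridge University, 1989.

[Whitehead, 1991] Steven D. Whitehead. A complexity analysis of cooperative mechanisms in reinforcement learning. In *Proceedings of AAAI*, 1991.

[Witten and Sander, 1981] Thomas A. Witten and Leonard M. Sander. Diffusion-limited aggregation, a kinetic critical phenomenon. *Physical Review Letters*, 47:1400–1403, 1981.
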